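\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\alg}{\mathbb{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}

\title{On the copy complexity of constraint satisfaction problems:\\
two copies or exponentially many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleine B\"uning, Wojciechowski and Subramani proved that every unsatisfiable
$2$CNF formula has a tree-like resolution refutation that uses each clause at
most twice. We determine all finite constraint languages, over all finite
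domains, for which this holds. Each constraint is written as the set of clauses
excluding its forbidden tuples. The proof rule is many-valued resolution, which
is ordinary resolution on a two-element domain.

If the language has bounded width, then every unsatisfiable instance has a
tree-like refutation that uses each clause at most twice, whatever the domain
size and arity. For a fixed language, its length is linear in the number of
variables. For every other language, some instances need exponentially many
copies of a clause. The construction also gives linear-length tree-like
refutations in ordinary resolution, for the direct Boolean encoding of every
bounded width language. Finally, one copy suffices for bounded width languages
whose core has no asymmetric invariant quasi-order.
\end{abstract}

\section{Introduction}

A resolution refutation certifies that a set of clauses is unsatisfiable. The
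refutation is tree-like if no derived clause is reused, and it is read-once
(ROR) if no input clause is reused either. Read-once refutations have linear
length. However, they need not exist, and deciding whether they do is
{\bf NP-complete} \cite{IM95}. The \emph{copy complexity} of a formula measures
its distance from having one. It is the least $k$ such that $k$ copies of each
clause admit a read-once refutation.

Unsatisfiable Horn formulas have copy complexity $1$. Kleine B\"uning,
Wojciechowski and Subramani \cite{KWS16} showed that the copy complexity of
$2$CNF is $2$. Their argument is specific to the implication graph of a $2$CNF
formula: some variable $x$ admits a read-once derivation of $(x)$ and another of
$(\neg x)$. This leaves the question of which other classes of constraints are
so close to having read-once refutations.

We study this question for constraint satisfaction problems over a fixed
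language. A language has \emph{bounded width} if local consistency checking
decides its instances \cite{FV98}. Barto and Kozik \cite{BK14} characterized
these languages. They include Horn formulas, $2$CNF formulas, two-variable
inequalities over a bounded range of integers, and every language with a
semilattice or near-unanimity polymorphism.

Atserias and Ochremiak \cite{AO19} showed that bounded width languages have
dag-like resolution refutations of polynomial length, and that all other
languages are hard even for stronger proof systems; see also \cite{GGPP19}.
Kozik \cite{Koz21} proved that a bounded width instance can be refuted by
repeatedly assuming a value, propagating it to a contradiction, and deleting it.
This yields tree-like refutations of quadratic length. It bounds the copy
complexity only by $O(n)$ on $n$ variables, because linearly many of these
trials may pass through the same clause. We know of no better earlier bound for
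tree-like refutations of bounded width languages in general.

We show that the bound for $2$CNF holds for the entire class. We use the
standard resolution rule for many-valued variables \cite{BHM00}, and write each
constraint either as its nogoods or as its prime clauses. Our results, for
finite languages over a domain of size $d$, are these.
\begin{enumerate}
\item Every bounded width language has copy complexity at most $2$. For a fixed
language, the refutations have length $O(n)$ and can be found in polynomial time
(Theorem \ref{main}). Every other language has copy complexity $2^{\Omega(n)}$
(Theorem \ref{lower}).
\item In the direct Boolean encoding, every bounded width language has ordinary
tree-like resolution refutations of length $O(n)$. They use each conflict clause
at most $\lfloor d/2\rfloor+1$ times (Corollary \ref{direct}).
\item ROR from nogoods is complete for every bounded width language that is
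order-free in the sense of Section \ref{ror} (Theorem \ref{once}).
\end{enumerate}

The idea is to try only assumptions that lie on a \emph{cycle} of implications.
Once such an assumption is refuted, its negation propagates backwards around the
cycle. This satisfies every clause that the trial used, so no later trial needs
those clauses.

Such cycles exist by Brady's theorem on weakly consistent instances
\cite[Section 3.15]{Bra22}, which strengthens results of \cite{BK14,Koz21}.
Yoshida \cite{Yos26} recently used a related satisfiability criterion for
property testing. The exponential lower bound is essentially known
\cite{AO19,GGPP19}, and we include a proof for our setting. The upper bounds are
the new part of this paper.

Section \ref{prelim} fixes the definitions, and Section \ref{cycles} supplies
the cycles. We prove the bound of two copies in Section \ref{copy} and treat ROR
in Section \ref{ror}. Section \ref{rest} completes the classification, and
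Section \ref{conc} lists what remains open. Appendix \ref{app} contains a worked
refutation.

\section{Preliminaries}\label{prelim}

A \emph{language} $\Gamma$ is a finite set of relations on a finite set $D$. We
write $d=|D|\ge 2$, and all arities lie between $1$ and $r$. An \emph{instance}
$I$ of $\Gamma$ has a set $V$ of $n$ variables and a set of constraints
$R(x_1,\dots,x_k)$ with $R\in\Gamma$. For a constraint $c$, let $V_c$ be its set
of variables and let $R_c\subseteq D^{V_c}$ be the set of tuples satisfying it.

A \emph{literal} has the form $(x\in A)$ with $A\subseteq D$, and a
\emph{clause} is a disjunction of literals. Literals on the same variable are
merged by taking the union, and $(x\in\emptyset)$ is dropped. If $x$ occurs in
neither $\alpha$ nor $\beta$, a \emph{resolution step} is
\[
\alpha\vee(x\in A),\quad \beta\vee(x\in A')\quad\vdash\quad
\alpha\vee\beta\vee(x\in A\cap A').
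\]
For $d=2$, every step that does not merely weaken a premise is an ordinary
resolution step.

\begin{definition}
A {\bf tree-like refutation} of a clause set $F$ is a binary tree of resolution
steps, with clauses of $F$ at its leaves and the empty clause at its root. The
{\bf copy complexity} of an unsatisfiable $F$ is the least $k$ such that some
tree-like refutation has each clause at no more than $k$ leaves. A refutation
with $k=1$ is {\bf read-once}.
\end{definition}

\begin{definition}
The {\bf nogoods} of a constraint $c$ are the clauses
$\bigvee_{x\in V_c}(x\ne t_x)$ for $t\in D^{V_c}\setminus R_c$. A
{\bf prime clause} of $c$ is a non-tautological clause on $V_c$ that is implied
by $c$, and is no longer implied if any of its literals is made smaller. We
write $N(I)$ for the set of nogoods and $P(I)$ for the set of prime clauses of
the constraints of $I$.
\end{definition}

If $I$ is a Boolean CNF formula without tautologies, then $N(I)=P(I)=I$.

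A \emph{box} is a product $\bB=\prod_{x\in V}B_x$ of subsets of $D$. We obtain
$\bB[x\in S]$ and $\bB[x\notin S]$ by replacing $B_x$ with $B_x\cap S$ and
$B_x\setminus S$, respectively. We write $R_c\cap\bB$ for the set of tuples
$t\in R_c$ with $t_x\in B_x$ for all $x\in V_c$.

A box \emph{falsifies} a clause if $B_x\cap A=\emptyset$ for each of its
literals $(x\in A)$. It \emph{satisfies} the clause if $B_x\subseteq A$ for one
of them. A clause satisfied by $\bB$ is falsified by no nonempty sub-box of
$\bB$.

\begin{definition}
A {\bf search tree} for a nonempty box $\bB$ is a binary tree of nonempty boxes
with root $\bB$. The children of an inner node $\bC$ are $\bC[x\in S]$ and
$\bC[x\notin S]$, for some $x$ and $S$. Each leaf carries a clause of $F$ that
its box falsifies.
\end{definition}

The following correspondence is standard; compare \cite{Mit03}.

\begin{lemma}\label{search}
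A search tree for $D^V$ can be converted into a tree-like refutation, and
conversely, without increasing the number of leaves that carry any given clause.
\end{lemma}

\begin{proof}
Working upwards, we derive at each node a clause that its box falsifies. Suppose
the node splits on $x$. If its box falsifies the clause of one child, keep that
clause. Otherwise, resolve the clauses of the two children on $x$.

Conversely, suppose a nonempty box $\bC$ falsifies the resolvent displayed
above. Then $\bC[x\notin A]$ falsifies the first premise and $\bC[x\in A]$
falsifies the second. Split accordingly. If one of the two boxes is empty, pass
to the other premise without splitting.
\end{proof}

\begin{example}\label{tight}
The following formula is taken from \cite{KWS16}. It consists of
$(x_1\vee x_2)$, $(x_3\vee x_4)$, and $(\neg x_i\vee\neg x_j)$ for
$i\in\{1,2\}$ and $j\in\{3,4\}$. By symmetry, we may assume that a search tree
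splits first on $x_1$. Either value of $x_1$ extends to an assignment violating
only $(x_3\vee x_4)$. This clause therefore occurs in both subtrees, and there
is no read-once refutation.
\end{example}

\begin{definition}
A {\bf $k$-strategy} for $I$ is a nonempty family of partial assignments, each
to at most $k$ variables, with three properties. It is closed under restriction.
Each member satisfies every constraint whose variables it assigns. Each member
with fewer than $k$ variables extends within the family to any further variable.
The language $\Gamma$ has {\bf bounded width} if, for some $k$, every instance
with a $k$-strategy is satisfiable.
\end{definition}

Fix a \emph{core} $\Gamma_0$ of $\Gamma$. This is the restriction of $\Gamma$ to
a smallest set $D_0\subseteq D$ for which some map $\rho:D\to D_0$ preserves all
relations. Every endomorphism of $\Gamma_0$ is an automorphism.

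A \emph{polymorphism} of $\Gamma_0$ is an operation $f$ on $D_0$ that preserves
its relations when applied coordinatewise. It is \emph{idempotent} if
$f(a,\dots,a)=a$ for all $a$. We call a relation on $D_0$ \emph{invariant} if
all idempotent polymorphisms of $\Gamma_0$ preserve it. The smallest invariant
relation containing $X$ is denoted by $\langle X\rangle$.

\section{Failed Cycles}\label{cycles}

This section shows that an unsatisfiable bounded width instance contains a
self-contradictory cycle of implications whenever propagation gets stuck. The
algebraic content is due to Brady \cite[Section 3.15]{Bra22}. We derive the form
that we need from his stability theorem. Our boxes will not be invariant, so
some care is required.

\begin{definition}
A {\bf system} consists of nonempty sets $A_x$ for $x\in V$ and, for each
constraint $c$, a relation $Q_c\subseteq\prod_{x\in V_c}A_x$ that projects onto
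every factor. A box $\bB$ is {\bf arc consistent} if the sets $B_x$ and the
relations $R_c\cap\bB$ form a system.
\end{definition}

A \emph{step} is a triple $(x,c,y)$, where $x$ and $y$ are distinct variables of
$c$. A \emph{walk} is a sequence of consecutive steps, and $pq$ denotes
concatenation. A \emph{traversal} of a walk gives a value to each visit of a
variable, so that the two values at each step $(x,c,y)$ extend to a tuple of
$Q_c$. If $p$ starts at $x$ and $S\subseteq A_x$, then $S+p$ is the set of final
values of the traversals of $p$ that start in $S$. If $S$ is nonempty, so is
$S+p$. If $p$ ends at $y$, then $A_x+p=A_y$.

\begin{definition}
The {\bf set graph} of a system has the vertices $(x,S)$ with
$\emptyset\ne S\subseteq A_x$. Each step $\sigma=(x,c,y)$ gives an arc from
$(x,S)$ to $(y,S+\sigma)$. A {\bf failed cycle} is a closed walk
\[
(x_0,S_0),\ (x_1,S_1),\ \dots,\ (x_\ell,S_\ell)=(x_0,S_0)
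\]
in this graph, with an index $h$ such that $x_h=x_0$ and
$S_h\cap S_0=\emptyset$. We write $c_i$ for the constraint of the step from
$x_i$ to $x_{i+1}$.
\end{definition}

On a failed cycle, every $S_i$ is a proper subset of $A_{x_i}$. Indeed, if one
of these sets were full, then all of them would be.

\begin{definition}
A system is {\bf weakly consistent} if, for every variable $x$ and all closed
walks $p,q$ at $x$, there is a $j\ge1$ such that every $a\in A_x$ satisfies
\begin{equation}\label{W}
\bigl(\{a\}+(pq)^j\bigr)\cap\bigl(\{a\}+(pq)^jp\bigr)\ne\emptyset .
\end{equation}
\end{definition}

The only algebraic result that our upper bounds take from the literature is the
following. It builds on Zhuk's strong subalgebras \cite{Zhu21}.

\begin{theorem}[{Brady \cite[Theorem 3.15.6 and Proposition 3.15.3]{Bra22}}]
\label{stab}
Let $\Gamma$ have bounded width. Then there is an algebra $\alg$ on $D_0$, whose
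operations are idempotent polymorphisms of $\Gamma_0$, with the following
property. In each finite algebra $X$ of the variety generated by $\alg$, one can
designate certain nonempty subalgebras $Y$ as {\bf stable}, written $Y\prec X$,
so that:
\begin{enumerate}
\item[(S1)] The relation $\prec$ is reflexive and transitive.
\item[(S2)] A nonempty intersection of stable subalgebras of $X$ is stable in
$X$.
\item[(S3)] Images and preimages of stable subalgebras under surjective
homomorphisms are stable.
\item[(S4)] Pairwise intersecting stable subalgebras of $X$ have a common
element.
\item[(S5)] If $|X|>1$, then $X$ has a proper stable subalgebra.
\end{enumerate}
\end{theorem}

For the rest of this section, $\Gamma$ has bounded width. An
\emph{$\alg$-system} is a system whose sets and relations are preserved by
$\alg$.

An \emph{unrolling} is a finite tree-shaped instance whose nodes are labeled by
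variables. It is built from a single root by repeating the following operation:
at a node labeled $x$, attach a copy of a constraint $c$ with $x\in V_c$, using
new nodes for the other variables of $c$. Its solutions are taken with respect
to the sets $A_x$ and the relations $Q_c$. Every value at one node extends to a
solution. So does every traversal of the walk between two nodes.

A \emph{condition} requires that the value at a given node, labeled $x$, lie in
a given stable subalgebra of $A_x$.

\begin{lemma}\label{helly}
Consider finitely many conditions on an unrolling of an $\alg$-system. Suppose
that every two of them are met by some solution. Then some solution meets them
all. Moreover, the values of such solutions at a node labeled $x$ form a stable
subalgebra of $A_x$.
\end{lemma}

\begin{proof}
The solutions form a subalgebra $X$ of a finite power of $\alg$. Evaluation at a
node labeled $x$ is a homomorphism from $X$ onto $A_x$. By (S3), each condition
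defines a stable subalgebra of $X$. Their intersection is nonempty by (S4) and
stable by (S2). Its images are stable by (S3).
\end{proof}

\begin{theorem}[Brady]\label{weak}
Every weakly consistent $\alg$-system has a solution.
\end{theorem}

\begin{proof}
Let $\cJ=(A_x,Q_c)$ be the system. Call a family of sets $E_x\prec A_x$
\emph{good} if it forms a system with the relations
$Q_c\cap\prod_{x\in V_c}E_x$. The family $(A_x)$ is good. Take a minimal good
family, and let $\cE$ be its system. If every $E_x$ is a singleton, we have a
solution. We assume otherwise and construct a smaller good family.

\emph{Step 1. If $S\prec E_x$ and $p,q$ are closed walks at $x$ with $S+pq=S$ in
$\cE$, then $S$ meets $S+p$ in $\cE$.}

By (S1) and (S5), there is an $a\in S$ with $\{a\}\prec A_x$. Let $j$ be given
by the weak consistency of $\cJ$. Unroll the walk $(pq)^jp$ followed by the
reverse of $(pq)^j$. Require every node labeled $y$ to take a value in $E_y$,
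and require each of the two end nodes to take the value $a$.

The two end conditions can be met together in $\cJ$, by (\ref{W}). Any other two
conditions are met by a solution of the unrolling in $\cE$. By Lemma
\ref{helly}, applied to $\cJ$, one solution meets all the conditions. Its value
at the turning point lies in $S+(pq)^jp=S+p$ and in $S+(pq)^j=S$, both computed
in $\cE$.

\emph{Step 2. A compatible family of proper stable sets.}

Consider the subgraph of the set graph of $\cE$ induced by the pairs $(x,S)$
with $S\prec E_x$ and $S\ne E_x$. It is nonempty by (S5). By (S3), an arc that
leaves this subgraph ends in a pair $(y,E_y)$. Let $\cK$ be a sink strongly
connected component of the subgraph.

Let $(x,S),(y,S')\in\cK$, and let $p$ be a walk from $x$ to $y$. We claim that
$S+p$ meets $S'$. This is clear if $S+p=E_y$. Otherwise $(y,S+p)\in\cK$, and
Step 1 applies to walks leading from $(y,S')$ to $(y,S+p)$ and back.

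\emph{Step 3. The smaller family.}

Let $U$ be an unrolling of $\cE$ with root labeled $x$. For each $(y,S)\in\cK$,
require all nodes labeled $y$ to take values in $S$. By Step 2 and Lemma
\ref{helly}, the root values of the solutions meeting these conditions form a
nonempty set $E(U)\prec E_x$.

Gluing two unrollings at their roots intersects the corresponding sets. Hence
there is an unrolling $U_x$ such that $E'_x=E(U_x)$ is contained in $E(U)$ for
every $U$ with root labeled $x$.

Given a constraint $c$ and $x\in V_c$, form $U$ from one copy of $c$, rooted at
$x$, by attaching $U_y$ at each $y\in V_c$. Since $E'_x\subseteq E(U)$, each
value in $E'_x$ extends to a tuple of $Q_c$ inside $\prod_{y\in V_c}E'_y$.
Together with (S1), this shows that $(E'_x)$ is good. For $(x,S)\in\cK$ we have
$E'_x\subseteq S\ne E_x$, which contradicts minimality.
\end{proof}

\begin{definition}
The {\bf closure} of an arc consistent box $\bB$ is the system with
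$A_x=\langle\rho(B_x)\rangle$ and $Q_c=\langle\rho(R_c\cap\bB)\rangle$.
\end{definition}

This is an $\alg$-system, because projection commutes with
$\langle\cdot\rangle$. We have $Q_c\subseteq R_c$, so any solution of the
closure solves $I$. For fixed $p$, $q$ and $j$, the values satisfying (\ref{W})
in the closure form an invariant set. To see this, apply a polymorphism to the
witnessing pairs of traversals.

\begin{corollary}\label{failed}
If $\Gamma$ has bounded width and $I$ is unsatisfiable, then every arc
consistent box has a failed cycle.
\end{corollary}

\begin{proof}
Suppose that $\bB$ has none, and let $p,q$ be closed walks at $x$. The map
$S\mapsto S+pq$ acts on a finite set, so its $j$-th power is idempotent for some
$j\ge1$. For $a\in B_x$, the set $S=\{a\}+(pq)^j$ then satisfies $S+(pq)^j=S$.
Since there is no failed cycle, $S$ meets $S+p$. Thus $a$ satisfies (\ref{W})
in $\bB$.

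The map $\rho$ sends traversals in $\bB$ to traversals in the closure. So
(\ref{W}) holds in the closure for every value in $\rho(B_x)$, and hence for
every value in $\langle\rho(B_x)\rangle$. The closure is therefore weakly
consistent. By Theorem \ref{weak}, $I$ is satisfiable, a contradiction.
\end{proof}

\section{Copy Complexity of Bounded Width Languages}\label{copy}

Let $F$ be $N(I)$ or $P(I)$. We first describe how one propagation step is
justified, and when the clauses that justify it become satisfied.

\begin{lemma}\label{step}
Let $\bA$ be a box, let $c$ be a constraint, and let $y\in V_c$. Let $T$ be the
projection of $R_c\cap\bA$ onto $y$. Every nonempty box
$\bC\subseteq\bA[y\notin T]$ has a search tree whose leaves carry pairwise
distinct clauses. The tree has one leaf if $F=P(I)$, and at most $|C_y|d^{r-1}$
leaves if $F=N(I)$. Each of its clauses is satisfied by:
\begin{enumerate}
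\item[(a)] every nonempty box $\bB'$ with $B'_y\subseteq T$;
\item[(b)] every arc consistent box $\bB'$ such that, for some
$x\in V_c\setminus\{y\}$,
\[
B'_x\cap A_x=\emptyset,\qquad B'_y\subseteq A_y\setminus T,\qquad
B'_z\subseteq A_z\ \text{ for all }z\in V_c\setminus\{x,y\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $F=N(I)$, split $\bC$ until all variables of $c$ are fixed. Each leaf
determines a different tuple $t$. This tuple lies in $\bA$ and has
$t_y\notin T$, so $t\notin R_c$. Label the leaf with its nogood. The literal
$(y\ne t_y)$ gives (a), and the literal $(x\ne t_x)$ gives (b).

For $F=P(I)$, note that $c$ implies the clause
\[
(y\notin A_y\setminus T)\vee\bigvee_{z\in V_c\setminus\{y\}}(z\notin A_z).
\]
Shrink this clause to a prime clause $\pi$. The box $\bA[y\notin T]$ falsifies
$\pi$, and hence so does $\bC$.

Each value in $T$ extends to a tuple of $R_c\cap\bA$. Such a tuple can satisfy
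$\pi$ only through the literal on $y$, which proves (a). In case (b), each value
in $B'_x$ extends to a tuple of $R_c\cap\bB'$. Such a tuple can satisfy $\pi$
only through the literal on $x$, which proves (b).
\end{proof}

We grow search trees by \emph{moves}. A move is specified by $\bA$, $c$ and $y$
as in Lemma \ref{step}, and it is applied at a node $\bB'\subseteq\bA$. There
are three cases.
\begin{enumerate}
\item If $B'_y\subseteq T$, nothing happens.
\item If $B'_y\cap T=\emptyset$, attach the tree of Lemma \ref{step} at $\bB'$.
The branch \emph{closes}.
\item Otherwise, split on $y$. Attach the tree of Lemma \ref{step} at
$\bB'[y\notin T]$, and continue at $\bB'[y\in T]$.
\end{enumerate}
We say that the move \emph{removes} the values in $B'_y\setminus T$.

\begin{lemma}\label{chain}
The moves made along one branch together use each clause at most once.
\end{lemma}

\begin{proof}
The clauses of a single move are distinct. By Lemma \ref{step}(a), the box at
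which the branch continues satisfies all of them. So no leaf below that box can
carry them.
\end{proof}

\begin{theorem}\label{main}
Let $\Gamma$ have bounded width, and let $I$ be an unsatisfiable instance with
$n$ variables. Then each of $N(I)$ and $P(I)$ has a tree-like refutation that
uses every clause at most twice. The refutation has at most $d^{r+1}n$ leaves
for $N(I)$ and at most $d^2n$ leaves for $P(I)$. For fixed $\Gamma$, it can be
computed in polynomial time.
\end{theorem}

\begin{proof}
By Lemma \ref{search}, it suffices to build a search tree. The tree has a main
branch, called the \emph{spine}, and side branches, called \emph{probes}. The
spine starts at $D^V$. We repeat the following until it closes.
\begin{enumerate}
\item While the current box $\bB$ is not arc consistent, make a move with
$\bA=\bB$ that removes at least one value.
\item Now $\bB$ is arc consistent. By Corollary \ref{failed}, it has a failed
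cycle $(x_0,S_0),\dots,(x_\ell,S_\ell)$, with index $h$. Split $\bB$ into
$\bB[x_0\in S_0]$ and $\bB[x_0\notin S_0]$. Both boxes are nonempty.
\item Start a probe at $\bB[x_0\in S_0]$. For $i=0,\dots,h-1$, as long as the
probe is open, make the move with
\[
\bA=\bB[x_i\in S_i],\qquad c=c_i,\qquad y=x_{i+1}.
\]
\item Continue the spine at $\bB[x_0\notin S_0]$.
\end{enumerate}

Move $i$ of the probe has $T=S_{i+1}$. By induction, the box of the probe lies
in $\bB[x_i\in S_i]$ when move $i$ is made, so the move is legitimate. The probe
closes by move $h-1$, because it confines $x_h=x_0$ to $S_0$, which is disjoint
from $S_h$. Each round shrinks the box on the spine, so the construction ends
after at most $dn$ rounds.

\emph{Each clause is used at most twice.} By Lemma \ref{chain}, the moves on the
spine use each clause at most once. The same holds for the moves of any one
probe. It remains to show that two different probes share no clause.

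Consider a probe that is not the last. Let $\bB$ be the box of its round, and
let $\bB^*\subseteq\bB[x_0\notin S_0]$ be the arc consistent box of the next
round. We claim that
\begin{equation}\label{clean}
B^*_{x_i}\cap S_i=\emptyset\qquad\text{for } i=0,\dots,\ell.
\end{equation}
This holds for $i=\ell$, since $(x_\ell,S_\ell)=(x_0,S_0)$. Suppose it holds for
$i+1$. A value in $B^*_{x_i}\cap S_i$ would extend to a tuple of
$R_{c_i}\cap\bB^*$. This tuple also lies in $\bB$, so its value at $x_{i+1}$
would belong to $B^*_{x_{i+1}}\cap S_{i+1}$. That set is empty, which proves
(\ref{clean}).

By (\ref{clean}), Lemma \ref{step}(b) applies to move $i$ of the probe, with
$x=x_i$ and $\bB'=\bB^*$. Thus $\bB^*$ satisfies every clause used by the probe.
All later probes lie below $\bB^*$, so they use none of these clauses.

\emph{The number of leaves.} The moves on the spine remove at most $dn$ values.
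A probe removes values only from variables on its cycle, and it removes at most
$|B_x|$ values from such a variable $x$. Here $|B_x|\ge2$, because the sets
$S_i$ are nonempty and proper. By (\ref{clean}), $B_x$ shrinks before the next
probe. The total number of values removed by all moves is therefore at most
\[
n\bigl(d+(d+(d-1)+\dots+2)\bigr)\le d^2n .
\]
By Lemma \ref{step}, each removed value costs at most one leaf for $P(I)$, and
at most $d^{r-1}$ leaves for $N(I)$.

\emph{Running time.} For fixed $\Gamma$, the set graph has size linear in $I$. A
failed cycle exists exactly when some strongly connected component contains two
disjoint sets at the same variable. Hence each round takes polynomial time.
\end{proof}

For the language of $2$CNF clauses, Theorem \ref{main} gives the bound of
\cite{KWS16}. Example \ref{tight} shows that the constant $2$ cannot be lowered.

We next pass to ordinary resolution. The \emph{direct encoding} of $I$ has a
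Boolean variable $[x{=}a]$ for each $x\in V$ and $a\in D$. Its \emph{domain
clauses} are $\bigvee_a[x{=}a]$ and $\neg[x{=}a]\vee\neg[x{=}b]$ for $a\ne b$.
It also has a \emph{conflict clause} $\bigvee_{x\in V_c}\neg[x{=}t_x]$ for each
nogood.

\begin{corollary}\label{direct}
Let $\Gamma$ have bounded width, and let $I$ be unsatisfiable. The direct
encoding of $I$ has an ordinary tree-like resolution refutation with
$O(d^{r+2}n)$ leaves, in which each conflict clause is used at most
$\lfloor d/2\rfloor+1$ times.
\end{corollary}

\begin{proof}
We imitate the construction for $N(I)$ by a Boolean search tree, skipping any
query whose answer is already known. A box $\bB$ is represented by a branch on
which $[x{=}a]$ is false for all $a\notin B_x$.

To make a move, query $[y{=}b]$ for each removed value $b$, and continue along
the negative answers. If no value remains, a domain clause is falsified. After a
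positive answer, take the other variables $z$ of $c$ in turn. For each of them,
query $[z{=}a]$ over its current values until an answer is positive. Every
outcome falsifies a domain clause or a conflict clause. This costs at most
$2d^{r-1}$ leaves for each $b$, and the conflict clauses are those of Lemma
\ref{step}.

In each round, start the cycle at the smaller of $S_0$ and $S_h$, so that
$|S_0|\le d/2$. Query $[x_0{=}a]$ for each $a\in S_0$, and continue the spine
along the negative answers. After a positive answer, the domain clauses exclude
the other values of $x_0$ at a cost of at most $d-1$ leaves. Then run the probe
from $\bB[x_0\in\{a\}]$.

Each round now has at most $\lfloor d/2\rfloor$ probes. As before, each probe
uses a conflict clause at most once, and so does the spine. Probes from
different rounds share no conflict clause. The moves remove $O(d^3n)$ values in
total, which gives the bound on the number of leaves.
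\end{proof}

The corollary does not extend to all Boolean encodings. The pebbling
contradictions of \cite{BIW04} encode instances over a four-element domain with
two bits for each variable. The constraints are Horn conditions on whether a
value differs from $00$, so the language has bounded width. Yet these formulas
need tree-like refutations of length $2^{\Omega(n/\log n)}$.

\section{Languages for which ROR is Complete}\label{ror}

If propagation alone refutes an instance, the construction makes no probe and is
read-once. This covers Horn formulas. We now give a different sufficient
condition, under which the spine can avoid the clauses used by the probes.

\begin{definition}
The language $\Gamma$ is {\bf order-free} if every invariant relation that is a
quasi-order on some subset of $D_0$ is symmetric.
\end{definition}

This holds if $\Gamma_0$ has a Maltsev polymorphism, that is, one satisfying
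$m(a,a,b)=m(b,a,a)=b$. Indeed, $m$ maps the pairs $(a,a),(a,b),(b,b)$ to
$(b,a)$. More generally, it holds if $\Gamma_0$ has Hagemann--Mitschke
polymorphisms \cite{HM73}. Permutation constraints with arbitrary unary
constraints are order-free and have bounded width. The same is true of
two-variable linear equations over a finite field.

\begin{definition}
A closed walk $(x_0,S_0),\dots,(x_\ell,S_\ell)$ in the set graph of a system is
{\bf reversible} if, for every $i<\ell$ and every $t\in Q_{c_i}$, we have
$t_{x_i}\in S_i$ exactly when $t_{x_{i+1}}\in S_{i+1}$.
\end{definition}

\begin{lemma}\label{rev}
Let $\Gamma$ be order-free and of bounded width, and let $I$ be unsatisfiable.
Then every arc consistent box $\bB$ has a reversible failed cycle.
\end{lemma}

\begin{proof}
Let $\cJ$ be the closure of $\bB$. We first show that every closed walk in the
set graph of $\cJ$ is reversible. Suppose not. After rotating the walk, some
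tuple of $Q_{c_0}$ has a value $b\notin S_0$ at $x_0$ and a value in $S_1$ at
$x_1$.

Let $M$ be the relation between the first and last values of the traversals of
the underlying walk. It is invariant, and as a digraph on $A_{x_0}$ it has no
sources or sinks. No arc of $M$ leaves $S_0$, but there is an arc $(b,a)$ with
$a\in S_0$.

Choose $\omega\ge1$ with $M^{2\omega}=M^\omega$, and put
$L=\{u:(u,u)\in M^\omega\}$. This is the set of vertices that lie on directed
cycles. The relation $M^\omega\cap L^2$ is an invariant quasi-order on $L$, so
it is symmetric.

The arc $(b,a)$ lies on a directed walk from some $u\in L$ to some $v\in L$. By
moving $v$ along a cycle, we can make the length of this walk a multiple of
$\omega$. Then $(u,v)\in M^\omega$, and so $(v,u)\in M^\omega$. Hence $b$ is
reachable from $a$. This gives $b\in S_0$, a contradiction.

Since $\cJ$ has no solution, Theorem \ref{weak} gives closed walks $p,q$ at some
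variable $x$ for which weak consistency fails. Choose $j\ge1$ so that the map
$S\mapsto S+(pq)^j$ is idempotent in $\cJ$. The values satisfying (\ref{W}) form
an invariant set, so (\ref{W}) fails for some $\rho(e)$ with $e\in B_x$.

Following $(pq)^j$ from the set $\hat S_0=\{\rho(e)\}+(pq)^j$ gives a failed
cycle $(x_i,\hat S_i)$ of $\cJ$. This cycle is reversible, so a traversal that
ends in $\hat S_0$ also starts there. In particular, $\rho(e)\in\hat S_0$.

Put $S_i=B_{x_i}\cap\rho^{-1}(\hat S_i)$. Then $e\in S_0$ and
$S_0\cap S_h=\emptyset$. Every $t\in R_{c_i}\cap\bB$ has $t_{x_i}\in S_i$
exactly when $t_{x_{i+1}}\in S_{i+1}$. By arc consistency, the pairs $(x_i,S_i)$
form a reversible failed cycle of $\bB$.
\end{proof}

\begin{theorem}\label{once}
Let $\Gamma$ be order-free and of bounded width. Then $N(I)$ has a read-once
refutation for every unsatisfiable instance $I$.
\end{theorem}

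\begin{proof}
Run the construction of Theorem \ref{main}, using a reversible failed cycle in
each round. When the spine reaches $\bB[x_0\notin S_0]$, first make the
following \emph{mirror moves} on it. For $i=0,\dots,h-1$, as long as the spine
is open, use $\bA=\bB[x_i\notin S_i]$, $c=c_i$ and $y=x_{i+1}$. By
reversibility, $T=B_{x_{i+1}}\setminus S_{i+1}$, so these moves are legitimate.

As before, the spine uses each clause at most once, and so do all the probes
together. We show that no clause is used in both ways.

Suppose that move $i$ of a probe uses the nogood of a tuple $t$. Earlier moves
on the spine did not use this nogood, since $\bB$ satisfies their clauses. The
tuple lies in the box of the probe. Hence $t_{x_k}\in S_k$ for every $k\le i$
such that $t$ assigns $x_k$, and in particular for $k=i$.

A tuple used by mirror move $k<i$ assigns $x_k$ a value outside $S_k$, so it
differs from $t$. From mirror move $i$ onwards, every box on the spine excludes
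$S_i$ at $x_i$. These boxes satisfy the nogood of $t$, so the spine never uses
it.
\end{proof}

\section{Copy Complexity of the Remaining Languages}\label{rest}

The lower bound combines two standard arguments. The first turns a strategy into
a bound on tree size; compare \cite{AD08}.

\begin{lemma}\label{game}
If $I$ has a $k$-strategy $\cF$ with $k\ge r$, then every tree-like refutation
of $N(I)$ or $P(I)$ has at least $2^{k-r+1}$ leaves.
\end{lemma}

\begin{proof}
Convert the refutation into a search tree. Say that $f\in\cF$ \emph{forces} a
node if every extension of $f$ in $\cF$ takes its values in the box of that
node. The empty assignment forces the root.

Suppose that $f$ forces a node and assigns at most $k-r$ variables. The node is
not a leaf, since $f$ extends to satisfy any given constraint, and hence any
given clause. Let the node split on $x$. If all extensions of $f$ to $x$ fall on
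one side, then $f$ forces that child. Otherwise, each child is forced by an
extension of $f$ to the single variable $x$.

Following these choices from the root, every branch forks $k-r+1$ times before
it can reach a leaf.
\end{proof}

The second argument uses Tseitin contradictions on expanders \cite{Urq87}. We
need the characterization of bounded width \cite{BK14} in the following form
\cite[Sections 4 and 5]{Zhu21}. If $\Gamma$ does not have bounded width, then
there are a set $W\subseteq D_0$, a nontrivial finite abelian group $G$, and a
surjection $\varphi:W\to G$ with the following property. The relation
\begin{equation}\label{lin}
\varphi(u_1)+\varphi(u_2)=\varphi(u_3)+\varphi(u_4)
\end{equation}
on $W$ is definable from $\Gamma_0$ and constants by conjunction, equality and
existential quantification. We call such a definition a \emph{gadget}.

\begin{theorem}\label{lower}
Suppose that $\Gamma$ does not have bounded width. Then, for infinitely many
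$n$, there is an unsatisfiable instance $I$ with $n$ variables and $O(n)$
constraints such that $N(I)$ and $P(I)$ have copy complexity $2^{\Omega(n)}$.
\end{theorem}

\begin{proof}
Fix a nonzero $g\in G$. Two copies of (\ref{lin}) and two constants give a
gadget for the same equation with $g$ added to its left side. Equalities in
either gadget can be eliminated by identifying variables. This never identifies
a free variable with another one or with a constant, because any two free
variables range over all of $W^2$.

Let $H$ be a $4$-regular expander on $m$ vertices. For some constant
$\varepsilon>0$, deleting at most $\varepsilon m$ edges always leaves a
\emph{large} component, with more than $m/2$ vertices. Orient $H$ so that every
vertex has two incoming edges.

The instance has a variable for each edge and a variable $z_a$ for each
$a\in D_0$. It contains $R(z_{a_1},\dots,z_{a_s})$ for every tuple
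$(a_1,\dots,a_s)$ of every relation $R$ of $\Gamma_0$. At each vertex, it has a
gadget equating the incoming and outgoing sums, with the $z_a$ in place of the
constants. Exactly one vertex uses the gadget with $g$. There are $\Theta(m)$
variables and $O(m)$ constraints.

Suppose there were a solution. After applying $\rho$, it would induce an
automorphism of $\Gamma_0$ on the variables $z_a$. After applying the inverse
automorphism, it would satisfy all the vertex equations. Their sum is $g=0$, so
the instance is unsatisfiable.

Let $X$ be a set of at most $\varepsilon m$ edges. Call a map $X\to G$
\emph{safe} if it extends to all edges so that only one vertex equation fails,
and that vertex lies in the large component of $H-X$. By changing values along a
path, the failure can be moved anywhere in that component. Hence safe maps
restrict to safe maps. They also extend to safe maps on any larger set of at
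most $\varepsilon m$ edges.

Let $U$ be a set of at most $\varepsilon m/4$ vertices. Consider an assignment
that sets $z_a=a$ and gives values to the variables of the gadgets of $U$. Call
it \emph{admissible for $U$} if it satisfies these gadgets and induces, through
$\varphi$, a safe map on the edges meeting $U$. Admissible assignments restrict
to subsets of $U$.

They also extend to $U\cup\{v\}$ while the size bound holds. First extend the
safe map to the edges at $v$. Since $v$ is now outside the large component, its
equation holds. Then lift the new edge values to $W$ and satisfy the gadget of
$v$.

Give each variable a \emph{home} vertex whose gadget contains it, with arbitrary
homes for the $z_a$. Let $k=\lfloor\varepsilon m/4\rfloor-1$. Take all
assignments to at most $k$ variables that extend to an admissible assignment for
the set of their homes. This family has the restriction and extension
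properties. Its members violate no constraint, as we see by extending to one
more vertex. So it is a $k$-strategy.

By Lemma \ref{game}, every tree-like refutation has $2^{\Omega(m)}$ leaves.
There are only $O(m)$ clauses, so one of them is used $2^{\Omega(m)}$ times.
\end{proof}

Theorems \ref{main} and \ref{lower} give the classification.

\begin{corollary}
Let $\Gamma$ be a finite language over a finite domain. Encode its instances by
nogoods or by prime clauses, and use many-valued resolution. The following are
equivalent.
\begin{enumerate}
\item $\Gamma$ has bounded width.
\item Every unsatisfiable instance has copy complexity at most $2$.
\item Unsatisfiable instances have tree-like refutations of length $O(n)$.
\item Unsatisfiable instances have copy complexity $2^{o(n)}$.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{conc}

We have shown that, in many-valued resolution, the copy complexity of a finite
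constraint language is either at most $2$ or exponential. The first case occurs
exactly for the languages of bounded width. One copy of the clauses pays for all
propagation on the main branch, and the other pays for all probes together.

Two questions remain open. First, we have given only sufficient conditions for
copy complexity $1$, and we do not know the exact boundary between $1$ and $2$.
Second, our search for a failed cycle takes time exponential in $d$, although
the refutations from prime clauses have at most $d^2n$ leaves. We do not know
whether such refutations can be found in polynomial time when the domain is part
of the input.

\appendix
\section{A Refutation with Two Copies}\label{app}

Let $D=\{-1,0,1\}$, and consider the six constraints
\[
x\le y,\quad y\le w,\quad w\le -x,\quad -x\le z,\quad z\le x,\quad
(y\ne0\ \vee\ z\ne0).
\]
The full box is arc consistent. It has the following failed cycle, with $h=3$:
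\[
(x,\{1\}),\ (y,\{1\}),\ (w,\{1\}),\ (x,\{-1\}),\ (z,\{1\}),\ (x,\{1\}).
\]
In contrast with the Boolean case, the constraints on this cycle are
satisfiable, by setting every variable to $0$.

The probe assumes $x=1$. It uses the nogoods of the tuples
\[
(x,y)=(1,-1),(1,0),\qquad (y,w)=(1,-1),(1,0),\qquad (w,x)=(1,1).
\]
The spine continues with $x\ne1$ and obtains, in turn,
\[
z\le0,\quad x=0,\quad z=0,\quad y\ge0,\quad w\le0,\quad y=0 .
\]
The last of these moves uses the two nogoods on $(y,w)$ for the second time. The
nogood of $(y,z)=(0,0)$ then closes the spine.

\end{document}
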